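\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\bm{1}}
\newcommand{\G}{\bm{G}}
\newcommand{\W}{\bm{W}}

\title{Unmixing grain size distribution data via maximum volume when the number of end members is overestimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum volume constrained end member analysis (MVC-EMA) is known to identify sufficiently scattered end members (EMs) if the data are exact and the correct number of EMs is fitted. We remove both requirements. If too many EMs are fitted and the size classes are fine enough, every surplus EM is exactly a spike on one class, and the other EMs are the true ones with those classes removed. The true EMs, their abundances and their number are then recovered exactly. The required fineness is given by two explicit inequalities, both sharp apart from their numerical constants, and it can always be reached by subdividing classes. For noisy data, the penalized form of MVC-EMA has an error linear in the noise.
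\end{abstract}

\section{Introduction}\label{S:intro}

The grain size distribution (GSD) of a sediment specimen usually reflects several sources or transport processes. End member analysis (EMA) separates them by writing each specimen as a convex combination of a few end members (EMs) \citep{weltje,paterson}. Call a matrix \emph{stochastic} if it is nonnegative and its rows sum to one. For $I$ specimens, $J$ size classes and $K\ge2$ EMs, the model for the observed matrix $\bm P$ is
\begin{equation*}
\bm P\approx\bm\Pi=\W\G,\qquad \W\in\Re^{I\times K}\text{ and }\G\in\Re^{K\times J}\text{ stochastic},
\end{equation*}
where $\W$ holds the abundances and the rows of $\G$ are the EMs. This is a nonnegative matrix factorization (NMF), and $\bm\Pi$ generally has many such factorizations.

For highly mixed data, \citet{qi-a} proposed maximum volume constrained EMA (MVC-EMA), which selects the factorization with the largest $\det(\G\G^T)$. Their Theorem~1 states that MVC-EMA returns $(\W,\G)$ up to permutation if both factors have rank $K$ and $\G$ satisfies the sufficiently scattered condition (SSC). It presumes that $\bm P=\bm\Pi$ and that exactly $K$ EMs are fitted.

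In practice, noise hides the rank of $\bm\Pi$, and the analyst fits a number $L$ of EMs that may exceed $K$. This changes the problem, even for exact data. The fitted EMs can now leave the row space of $\bm\Pi$, so the competing solutions are no longer related by a square transformation matrix. As an illustration, the two EMs $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$ satisfy SSC, but for $L=3$ MVC-EMA returns the three unit vectors, whatever the abundances are. One might therefore expect that maximizing the volume always breaks the true EMs into pieces when $L>K$.

Earlier uniqueness theorems for volume criteria do not address this question, because they take $L=K$. This applies to minimum volume NMF \citep{fu15,lin,fu18,leplat} and to the recent maximum volume results of \citet{qi-b} and \citet{vuthanh}. It also applies to the noise analysis of minimum volume NMF by \citet{barbarino}, whose error bound is of the order of the square root of the noise, with a better bound near separability. For $L>K$, \citet{leplat} observed in experiments that a minimum volume penalty sets surplus components to zero. Outside the volume framework, \citet{rousseau} proved that suitable priors empty the surplus components of a Bayesian mixture, and \citet{bing} recovered an unknown number of topics under separability, which is stronger than SSC. We know of no recovery theorem for a volume criterion under SSC with $L>K$.

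In this paper we prove such a theorem for MVC-EMA. Let $\varepsilon$ be the largest entry of $\G$. We introduce a number $\tau\in(0,1]$, which is small for highly mixed data, and a number $\kappa$, which is finite exactly when SSC holds. If
\begin{equation*}
\varepsilon\le\frac{\tau}{(60\kappa)^{2K-1}}\qquad\text{and}\qquad (L-K)\,\varepsilon\le\frac1{6\kappa^2},
\end{equation*}
then the true EMs are not broken up. Every optimal solution consists of $L-K$ unit vectors and of the $K$ true EMs, renormalized after removal of the corresponding classes. Neither inequality involves $I$ or $J$.

Section~\ref{S:unique} proves this uniqueness theorem, which contains Theorem~1 of \citet{qi-a} as the case $L=K$. Section~\ref{S:sharp} shows that both inequalities are sharp apart from the numbers $60$ and $6$. Section~\ref{S:noise} extends the theorem to noisy data and the penalized objective function. Section~\ref{S:conclusion} gives conclusions.

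\section{Uniqueness theorem with an overestimated number of end members}\label{S:unique}

Vectors are rows, except for the column $\one$ of ones, and $\bm e_j$ is the $j$th unit vector. We write $\bm u_-=\max(-\bm u,\bm 0)$ and $\bm u_+=\max(\bm u,\bm 0)$ entrywise, $[\bm A;\bm B]$ for $\bm A$ stacked on $\bm B$, and $\vol(\bm A)=\sqrt{\det(\bm A\bm A^T)}$. Let
\[
\psi(\bm u)=\bm u\one-\|\bm u\|_2 .
\]
This function is positively homogeneous and superadditive, and $\psi(\bm y)\ge\bm y\one-\|\bm y\|_1=-2\|\bm y_-\|_1$. Hence
\begin{equation}\label{E:psi}
\psi(\bm u+\bm y)\ge\psi(\bm u)-2\|\bm y_-\|_1 .
\end{equation}

\subsection{The scattering constant}

SSC goes back to \citet{huang}. We use the version in \citet{qi-a}, written in terms of dual cones: $\G$ satisfies SSC if $\bm u\G\ge0$ implies $\psi(\bm u)\ge0$, with equality only when $\bm u$ is a nonnegative multiple of some $\bm e_k$. \citet{lin} and \citet{barbarino} quantify SSC through the cone generated by the columns. Here we need a quantity that also reflects how much mass the columns carry.

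\begin{definition}
The scattering constant $\kappa(\G)$ of a stochastic matrix $\G$ is the smallest $\kappa>0$ such that
\begin{equation}\label{E:kappa}
\psi(\bm u)+\kappa\|(\bm u\G)_-\|_1\ \ge\ \|\bm u_-\|_1/\kappa\qquad\text{for all }\bm u\in\Re^K.
\end{equation}
It is infinite if there is no such $\kappa$.
\end{definition}

Inequality (\ref{E:kappa}) remains true when $\kappa$ is increased, and $\bm u=-\bm e_1$ shows that $\kappa(\G)>2$.

\begin{lemma}\label{L:kappa}
(a) $\kappa(\G)$ is finite if and only if $\G$ satisfies SSC. In that case $\G$ has rank $K$.

(b) Replacing a column of $\G$ by nonnegative columns that sum to it does not increase $\kappa(\G)$. If the new columns are equal, $\kappa(\G)$ is unchanged.

(c) If each EM has mass at least $\eta$ on classes where all other EMs vanish, then $\kappa(\G)\le3/\eta$.
\end{lemma}

\begin{proof}
(a) Suppose that (\ref{E:kappa}) holds and $\bm u\G\ge0$. Then $\psi(\bm u)\ge0$, and equality forces $\bm u\ge0$ and $\|\bm u\|_1=\|\bm u\|_2$. This is SSC. If $\bm u\G=\bm 0$, then $0\le\psi(\bm u)+\psi(-\bm u)=-2\|\bm u\|_2$, which gives the rank.

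Conversely, assume SSC. The cone $\{\bm v:\bm v\G\ge0\}$ has finitely many generators, and each of them is nonnegative or has $\psi>0$. So there is $\gamma\in(0,1]$ such that $\psi(\bm v)-\gamma\|\bm v_-\|_1\ge0$ on the generators, and by superadditivity on the whole cone. By the error bound for linear inequalities of \citet{hoffman}, there is $C$ such that every $\bm u$ is within $\ell_1$ distance $C\|(\bm u\G)_-\|_1$ of this cone. The function $\psi(\bm u)-\gamma\|\bm u_-\|_1$ is $3$-Lipschitz in $\ell_1$, so (\ref{E:kappa}) holds with $\kappa=\max\{3C,1/\gamma\}$.

(b) The replacement does not decrease $\|(\bm u\G)_-\|_1$, and leaves it unchanged if the new columns are equal.

(c) Here $\|(\bm u\G)_-\|_1\ge\eta\|\bm u_-\|_1$. For $\kappa=3/\eta$, the left side of (\ref{E:kappa}) is therefore at least $\|\bm u_-\|_1$.
\end{proof}

\subsection{Statement of the theorem}

Let $\bm\Pi=\W\G$ and $L=K+m$ with $m\ge0$. MVC-EMA with $L$ EMs is the problem
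\begin{equation}\label{E:mvc}
\begin{split}
\max\quad&\det(\G'\G'^T)\\
\text{subject to}\quad&\bm\Pi=\W'\G',\qquad \W'\in\Re^{I\times L}\text{ and }\G'\in\Re^{L\times J}\text{ stochastic}.
\end{split}
\end{equation}
Put
\[
\kappa=\kappa(\G),\qquad \varepsilon=\max_{k,j}\G(k,j),\qquad \tau=\min_{\bm x\ne\bm 0}\frac{\|\W\bm x^T\|_\infty}{\|\bm x\|_\infty}.
\]
We have $\tau\le1$, with equality if every EM occurs as a pure specimen, and $\tau$ tends to $0$ as the specimens approach a common mixture. Of the following assumptions, the first two are those of \citet{qi-a}. They imply $\tau>0$ and $\kappa<\infty$.

\medskip
{\bf Assumption A1}: $\W$ and $\G$ have rank $K$.

{\bf Assumption A2}: $\G$ satisfies SSC.

{\bf Assumption A3}: (i) $\varepsilon\le\tau/(60\kappa)^{2K-1}$, and (ii) $m\varepsilon\le1/(6\kappa^2)$.
\medskip

For a set $S$ of classes with $|S|\varepsilon<1$, let $\bm E_S$ have the rows $\bm e_j$, $j\in S$, and define
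\[
\bm Z_S=\bm I-\bm E_S^T\bm E_S,\qquad \bm D_S=\diag(\G\bm Z_S\one),\qquad \G_S=\bm D_S^{-1}\G\bm Z_S .
\]
Thus $\G_S$ is obtained by setting the classes in $S$ to zero and renormalizing the EMs. The diagonal entries of $\bm D_S$ lie in $[1-|S|\varepsilon,1]$.

\begin{definition}
For $|S|=m$, the spike solution on $S$ is the pair
\begin{equation}\label{E:spike}
\W'=[\,\W\bm D_S,\ \bm\Pi\bm E_S^T\,],\qquad \G'=[\,\G_S;\ \bm E_S\,].
\end{equation}
\end{definition}

Both matrices are stochastic, and their product is $\bm\Pi\bm Z_S+\bm\Pi\bm E_S^T\bm E_S=\bm\Pi$. So (\ref{E:spike}) is feasible for (\ref{E:mvc}), and $\vol(\G')=\vol(\G_S)$. Let
\[
V=\max_{|S|=m}\vol(\G_S).
\]

\begin{theorem}\label{T:main}
Suppose that A1 and A2 hold, and that $m=0$ or A3 holds. Then, up to a permutation of the $L$ EMs, the optimal solutions of MVC-EMA (\ref{E:mvc}) are exactly the spike solutions with $\vol(\G_S)=V$.
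\end{theorem}

For $m=0$ the only spike solution is $(\W,\G)$, and we obtain Theorem~1 of \citet{qi-a}. For $m\ge1$ several sets $S$ may attain $V$, but all of them lead back to the same $(\W,\G)$; see Section~\ref{S:fold}.

\subsection{Proof of the theorem}

We first prove three lemmas, all under the hypotheses of Theorem~\ref{T:main}. Write $c=2\kappa>4$. The rows of $\G$ sum to one, so $J\ge1/\varepsilon$. Hence A3 gives
\begin{equation}\label{E:small}
m\varepsilon\le1/24,\qquad K\varepsilon\le10^{-5},\qquad L/J\le1/23 .
\end{equation}
The first lemma says that SSC survives the removal of $m$ classes.

\begin{lemma}\label{L:delete}
If $|S|\le m$, then $\kappa(\G_S)\le c$. In particular, $V>0$.
\end{lemma}

\begin{proof}
Let $\omega=m\varepsilon$. Given $\bm x$, put $\bm u=\bm x\bm D_S^{-1}$. The vector $\bm u\G$ agrees with $\bm x\G_S$ outside $S$ and is at least $-\bm u_-\G$ on $S$. Therefore
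\[
\|(\bm u\G)_-\|_1\le\|(\bm x\G_S)_-\|_1+\omega\|\bm u_-\|_1 .
\]
Also $\bm x=(1-\omega)\bm u+\bm y$ with $\|\bm y_-\|_1\le\omega\|\bm u_-\|_1$. By (\ref{E:psi}) and (\ref{E:kappa}),
\[
\psi(\bm x)+\kappa\|(\bm x\G_S)_-\|_1\ge\big[(1-\omega)(1/\kappa-\kappa\omega)-2\omega\big]\|\bm u_-\|_1 .
\]
The bracket is at least $1/\kappa-3\kappa\omega\ge1/c$, and $\|\bm u_-\|_1\ge\|\bm x_-\|_1$. Hence $\kappa(\G_S)\le c$, and $\G_S$ has rank $K$ by Lemma~\ref{L:kappa}(a).
\end{proof}

For a stochastic $m\times J$ matrix $\bm H$, let $\rho_l$ be the largest entry of row $l$, and choose a class $j_l$ where it is attained. We call $S=\{j_1,\dots,j_m\}$ the \emph{peak set}; it may have fewer than $m$ elements. Put
\[
\beta_l=1-\rho_l,\qquad b=\sum_l\beta_l,\qquad \Phi=\prod_l\min\Big\{\frac{7\rho_l}{6},\,1-\frac{\beta_l}{3}\Big\}^{1/2}\le\exp(-b/6).
\]
The second lemma measures the volume that is lost when the rows of $\bm H$ are not unit vectors.

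\begin{lemma}\label{L:loss}
$\vol([\G;\bm H])\le V\det(\bm D_S)\,\Phi$.
\end{lemma}

\begin{proof}
We use induction on the number of rows of $\bm H$ that are not unit vectors. If there are none, then $\Phi=1$. Either two rows coincide and the volume is zero, or $|S|=m$ and row operations show that the volume equals $\vol(\G\bm Z_S)=\det(\bm D_S)\vol(\G_S)$.

Now let $\bm h$ be a row of $\bm H$ that is not a unit vector, with largest entry $\rho=1-\beta$ at the chosen class $j$. Let $\bm M$ consist of the other $L-1$ rows of $[\G;\bm H]$. We may assume $\vol(\bm M)>0$. Let $\bm Q$ be the orthogonal projector onto the orthogonal complement of the row space of $\bm M$, so that $\vol([\G;\bm H])^2=\vol(\bm M)^2\,\bm h\bm Q\bm h^T$. Let $\Phi'$ be $\Phi$ without the factor belonging to $\bm h$, and put
\[
q=\big(V\det(\bm D_S)\,\Phi'/\vol(\bm M)\big)^2 .
\]
We have to show that $\bm h\bm Q\bm h^T\le q\min\{7\rho/6,\,1-\beta/3\}$.

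Replace $\bm h$ by $\bm e_i$ and apply the induction hypothesis. For $i=j$ the peak set is unchanged, so $\bm Q(j,j)\le q$. For any $i$ the new peak set contains $S\setminus\{j\}$. Each diagonal entry of $\bm D_S$ thus grows by at most $\varepsilon$, that is, by a factor of at most $1+2\varepsilon$. So $\bm Q(i,i)\le(1+2\varepsilon)^{2K}q$ for all $i$. The trace of $\bm Q$ is $J-L+1$, and (\ref{E:small}) now gives $q\ge6/7$.

It follows that $\bm h\bm Q\bm h^T\le\|\bm h\|_2^2\le\rho\le7\rho q/6$. This settles the case $\rho\le1/2$, in which $7\rho/6\le1-\beta/3$. Let $\rho>1/2$, and write $\bm h=\rho\bm e_j+\bm h'$, where $\bm h'$ vanishes at $j$ and $\|\bm h'\|_1=\beta$. For $i\ne j$ we have $\bm Q(j,i)^2\le\bm Q(j,j)-\bm Q(j,j)^2\le1/4$. Therefore
\[
\bm h\bm Q\bm h^T\le\rho^2q+\rho\beta+\beta^2=\rho^2q+\beta\le q\,(\rho^2+7\beta/6)\le q\,(1-\beta/3),
\]
where the last step uses $\rho^2=1-\beta(1+\rho)\le1-3\beta/2$.
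\end{proof}

The third lemma limits what the remaining $K$ rows can gain in return. Its error term $\bm Y$ is needed only in Section~\ref{S:noise}.

\begin{lemma}\label{L:gain}
Let $\bm F\in\Re^{K\times J}$ and $\bm H\in\Re^{m\times J}$ be stochastic, let $S$ be the peak set of $\bm H$, and suppose that $\bm F+\bm T\bm H=\bm U\G+\bm Y$. Let $\bm x_k$ be the rows of $\bm X=\bm U\bm D_S$, and put
\[
\sigma_k=\bm F(k,:)\bm Z_S\one\in[0,1],\qquad \theta_l=\max_k|\bm T(k,l)|,\qquad s=\sum_l\theta_l\beta_l+\max_k\|\bm Y(k,:)\|_1 .
\]
Then
\begin{gather}
\vol([\bm F-\bm Y;\bm H])\le V\,|\det\bm X|\,\Phi,\label{E:g1}\\
|\bm x_k\one-\sigma_k|\le\|\bm x_k\G_S-\bm F(k,:)\bm Z_S\|_1\le s,\label{E:g2}\\
\|\bm x_k\|_2+\|(\bm x_k)_-\|_1/c\le\sigma_k+cs.\label{E:g3}
\end{gather}
\end{lemma}

\begin{proof}
Since $\bm F-\bm Y=\bm U\G-\bm T\bm H$, the left side of (\ref{E:g1}) equals $|\det\bm U|\vol([\G;\bm H])$, and Lemma~\ref{L:loss} applies. Next, $\bm X\G_S=\bm U\G\bm Z_S$, so
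\[
\bm x_k\G_S=\bm F(k,:)\bm Z_S+\bm v,\qquad \bm v=\big(\bm T(k,:)\bm H-\bm Y(k,:)\big)\bm Z_S .
\]
Row $l$ of $\bm H\bm Z_S$ has mass at most $\beta_l$, whence $\|\bm v\|_1\le s$. Moreover $\bm x_k\one=\sigma_k+\bm v\one$, which proves (\ref{E:g2}). Finally, $\|(\bm x_k\G_S)_-\|_1\le\|\bm v_-\|_1$. By Lemma~\ref{L:delete}, the left side of (\ref{E:g3}) is at most $\sigma_k+\bm v\one+c\|\bm v_-\|_1\le\sigma_k+c\|\bm v\|_1$.
\end{proof}

We also fix a left inverse $\W^-$ of $\W$ whose rows have $\ell_1$ norm at most $1/\tau$. It exists by the Hahn--Banach theorem, because each functional $\W\bm x^T\mapsto x_k$ has norm at most $1/\tau$ on the column space of $\W$ with the maximum norm.

\begin{proof}[Proof of Theorem~\ref{T:main}]
The volume $V$ is attained by a spike solution. So it suffices to show that every feasible $(\W',\G')$ with $\vol(\G')\ge V$ is a spike solution up to permutation.

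Step 1 (selecting the surplus rows): Let $\bm A=\W^-\W'$. Then $\bm A\G'=\G$, so $\bm A$ has rank $K$. Order the fitted EMs so that $\bm A=[\bm A_1,\bm A_2]$, where $\bm A_1$ has the largest absolute determinant among the $K\times K$ submatrices. Split $\G'=[\bm F;\bm H]$ accordingly, and put $\bm U=\bm A_1^{-1}$ and $\bm T=\bm U\bm A_2$. Then Lemma~\ref{L:gain} applies with $\bm Y=\bm 0$. With $R=\max_k\|\bm x_k\|_2$, it gives, together with Hadamard's inequality,
\begin{equation}\label{E:master}
1\le|\det\bm X|\,\Phi\le R^K\Phi,\qquad R\le1+cs .
\end{equation}
If $m=0$, go to Step 5. Otherwise we bound $\bm T$ in two ways. Cramer's rule and the choice of $\bm A_1$ give $\theta_l\le1$. Nonnegativity gives $\W'(i,K+l)\rho_l\le\bm\Pi(i,j_l)\le\varepsilon$ for every specimen $i$, so the entries in column $l$ of $\bm A_2$ are at most $\varepsilon/(\tau\rho_l)$ in absolute value. The rows of $\bm U$ have $\ell_1$ norm at most $\sqrt K R/(1-m\varepsilon)\le KR$. Hence
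\begin{equation}\label{E:theta}
\theta_l\le\min\{1,\,aR/\rho_l\},\qquad\text{where }a=\frac{K\varepsilon}{\tau}\le\frac{K}{(30c)^{2K-1}} .
\end{equation}

Step 2 (a preliminary bound): Since $s\le b$, (\ref{E:master}) gives $b/6\le K\log(1+cb)\le K\sqrt{cb}$. Thus $b\le36K^2c$. Put $\xi=4^{K+1}ca$. Then
\begin{equation}\label{E:xi}
144K^2c\,\xi\le\frac{576K^34^Kc^2}{(30c)^{2K-1}}<1,
\end{equation}
because the middle term is less than $3/c$ for $K=2$ and decreases with $K$. Consequently $\xi b\le1/4$. Call row $l$ of $\bm H$ \emph{flat} if $\rho_l<4^{-K-1}$. By (\ref{E:theta}), the rows that are not flat contribute at most $\xi bR\le R/4$ to $cs$.

Step 3 (there are no flat rows): Suppose that there are $n\ge1$ flat rows, and let $\rho=\min_l\rho_l$. Each flat row contributes a factor less than $2^{-(2K+1)}$ to $\Phi^2$, and
\begin{equation}\label{E:flat}
cs\le R/4+cn\min\{1,\,aR/\rho\}.
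\end{equation}
If $\rho\ge4cna$, then $R\le1+R/2$. This gives $R\le2$ and $R^K\Phi<1$, contrary to (\ref{E:master}). So $\rho<4cna$, and
\[
\Phi^2\le\tfrac{14}{3}\,cna\;2^{-(2K+1)(n-1)} .
\]
From (\ref{E:master}) and (\ref{E:flat}) we also get $R\le\frac43(1+cn)\le2cn$, and then $s\le3n/2$. By (\ref{E:g2}), $|\bm x_k\one|\le3n$ for all $k$.

Multiply $\bm X$ on the right by an orthogonal matrix with first column $\one/\sqrt K$. The first column of the product has norm at most $3n$, and the squared norms of the other columns sum to at most $KR^2$. Hadamard's inequality and the arithmetic--geometric mean inequality yield
\[
(\det\bm X)^2\le9n^2\Big(\frac{KR^2}{K-1}\Big)^{K-1}\le27n^2(2cn)^{2K-2}.
\]
Combining the two estimates and using $n\le2^{n-1}$, we obtain
\[
(\det\bm X)^2\Phi^2\le63\,(2c)^{2K-1}a\,\Big(\frac{n}{2^{n-1}}\Big)^{2K+1}\le\frac{63K}{15^{2K-1}}<1 .
\]
This again contradicts (\ref{E:master}).

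Step 4 (the surplus rows are unit vectors): By Steps 2 and 3, $R\le1+\xi bR$. Hence $R\le(1-\xi b)^{-1}\le\exp(2\xi b)$, and (\ref{E:master}) becomes
\[
1\le\exp\big((2K\xi-1/6)\,b\big).
\]
By (\ref{E:xi}), $2K\xi<1/6$, so $b=0$. The rows of $\bm H$ are therefore unit vectors. They are distinct because $\vol(\G')>0$. Thus $|S|=m$, and $\bm H=\bm E_S$ up to the order of the rows.

Step 5 (the other rows): Now $s=0$ and $\Phi=1$. By (\ref{E:master}) and (\ref{E:g3}),
\[
1\le|\det\bm X|\le\prod_k\|\bm x_k\|_2\le\prod_k\big(\sigma_k-\|(\bm x_k)_-\|_1/c\big)\le1 .
\]
So $\sigma_k=1$, $\bm x_k\ge0$ and $\|\bm x_k\|_2=1$ for every $k$. By (\ref{E:g2}), also $\bm x_k\one=1$. Hence the invertible matrix $\bm X$ is a permutation matrix, and $\bm F=\bm F\bm Z_S=\bm X\G_S$. Up to permutation, $\G'$ is therefore the matrix in (\ref{E:spike}). Since $\G'$ has full row rank, it determines $\W'$.
\end{proof}

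Step 5 is the Hadamard argument of \citet{fu15,fu18}, which \citet{qi-a} adapted to MVC-EMA. The use of a largest minor in Step 1 is a standard device; see \citet{goreinov}. The new part is the comparison between the loss in Lemma~\ref{L:loss} and the gain in Lemma~\ref{L:gain}. A surplus EM that is spread out has a small Euclidean norm and so costs volume. A surplus EM that is concentrated can only have a small abundance, and so cannot help the other EMs to move apart.

\subsection{Recovering the true end members and their number}\label{S:fold}

Given a fitted pair $(\W',\G')$, let $\bm H$ consist of the rows of $\G'$ that have an entry above $1/2$, and let $\bm F$ consist of the other rows. Let $\W_2$ and $\W_1$ be the corresponding columns of $\W'$. Define
\[
\bm M=\bm F+(\W_1^T\W_1)^{-1}\W_1^T\W_2\bm H,\qquad \bm\Lambda=\diag(\bm M\one).
\]
We call $(\W_1\bm\Lambda,\ \bm\Lambda^{-1}\bm M)$ the \emph{merged solution}. It gives the mass of the spikes back to the other EMs, and its computation does not use $K$.

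\begin{corollary}\label{C:merge}
(a) Under A1--A3, the merged solution of every optimal solution of (\ref{E:mvc}) has exactly $K$ EMs and equals $(\W,\G)$ up to permutation.

(b) Assume only A1 and A2, and let $L\ge K$ be arbitrary. Split every column of $\bm\Pi$ into $n$ equal columns, where
\[
n\ge\varepsilon\max\{(60\kappa)^{2K-1}/\tau,\ 6m\kappa^2\}.
\]
Then solving (\ref{E:mvc}) for the split data, merging, and adding up the split columns gives $(\W,\G)$ up to permutation.
\end{corollary}

\begin{proof}
(a) The entries of $\G_S$ are at most $2\varepsilon<1/2$. For (\ref{E:spike}) we thus have $\bm F=\G_S$, $\bm H=\bm E_S$, $\W_1=\W\bm D_S$ and $\W_2=\W_1\bm D_S^{-1}\G\bm E_S^T$. Hence $\bm M=\bm D_S^{-1}\G$ and $\bm\Lambda=\bm D_S^{-1}$.

(b) Splitting divides $\varepsilon$ by $n$ and changes neither $\tau$ nor, by Lemma~\ref{L:kappa}(b), $\kappa$. So (a) applies.
\end{proof}

\section{Sharpness of the assumptions}\label{S:sharp}

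The next theorem shows that A3(i) has the right dependence on $\tau$ and the right exponent $2K-1$ for every $K$, and that A3(ii) has the right exponent $2$.

\begin{theorem}\label{T:sharp}
In each of the following cases there are $\W$ and $\G$ satisfying A1 and A2 for which no spike solution is optimal for (\ref{E:mvc}).

(a) $K\ge2$, $t\in(0,1]$ and $\eta\in(0,10^{-5}]$ are arbitrary, $m=1$, $\tau\in[t/2,t]$, $\kappa\in[1/\eta,3/\eta]$, A3(ii) holds, and
\[
\varepsilon\le\tau/(\kappa/40)^{2K-1}.
\]

(b) $K=3$, $1/\eta\ge100$ is an arbitrary integer, $\kappa\in[1/\eta,17/\eta]$, A3(i) holds, and $m$ is a suitable number with $m\varepsilon\le900/\kappa^2$.
\end{theorem}

\begin{proof}
In both cases $m\varepsilon<1$. Since $\G\bm Z_S\G^T\preceq\G\G^T$, we have
\begin{equation}\label{E:Vupper}
V\le(1-m\varepsilon)^{-K}\vol(\G).
\end{equation}
We construct feasible solutions whose volume exceeds this bound.

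Step 1 (the data for (a)): Let $n=\lfloor(2\eta)^{2-2K}/128\rfloor$ and $N=\lceil n/(t\eta)\rceil$. Take distributions with disjoint supports: $\bm h$ is uniform on $n$ classes, and $\bm p_1,\dots,\bm p_K,\bm z$ are uniform on $N$ classes each. Define
\[
\G(k,:)=\eta\bm p_k+t\eta\bm h+(1-\eta-t\eta)\bm z,\qquad \W=t\bm I+(1-t)\one\one^T/K .
\]
The matrix $\W$ has the eigenvalue $t$, and the rows of $\W^{-1}=(\bm I-(1-t)\one\one^T/K)/t$ have $\ell_1$ norm at most $2/t$. So $t/2\le\tau\le t$. Lemma~\ref{L:kappa}(c) gives $\kappa\le3/\eta$, and $\bm u=\bm e_1-\bm e_2$ in (\ref{E:kappa}) gives $\kappa\ge1/\eta$. As $n\ge(2\eta)^{2-2K}/256$,
\[
\varepsilon=t\eta/n\le128\,t\,(2\eta)^{2K-1}\le256\,\tau\,(6/\kappa)^{2K-1}\le\tau\,(40/\kappa)^{2K-1}.
\]
The first of these bounds also yields $\varepsilon\kappa^2\le9216\eta<1/6$ and $(1-\varepsilon)^{-2K}\le2$.

Step 2 (a better solution for (a)): We have $\G\G^T=(\eta^2/N)\bm I+\gamma\one\one^T$, where
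\[
\gamma=t^2\eta^2/n+(1-\eta-t\eta)^2/N\le(2\eta+1)/N .
\]
Thus $\vol(\G)^2\le(\eta^2/N)^{K-1}\,2K/N$, and (\ref{E:Vupper}) gives $V^2\le4K\eta^{2K-2}N^{-K}$. Let $\bar{\bm p}$ be the mean of the $\bm p_k$, and let $\G'$ have the $K+1$ rows
\[
\bm r_0=\frac{(1-t)\eta\bar{\bm p}+(1-\eta-t\eta)\bm z}{1-2t\eta},\qquad \bm r_k=\frac{\bm p_k+\bm h}{2}\quad(k=1,\dots,K).
\]
These are distributions, and $\bm\Pi(k,:)=(1-2t\eta)\bm r_0+2t\eta\,\bm r_k$. So $\G'$ is feasible. The Gram matrix of $\bm r_1,\dots,\bm r_K$ is $\bm I/(4N)+\one\one^T/(4n)$, with determinant at least $(4N)^{1-K}K/(4n)$. The vector $\bm z$ is orthogonal to these rows, so $\bm r_0$ has squared distance at least $\|\bm z/2\|_2^2=1/(4N)$ from their span. Therefore
\[
\frac{\vol(\G')^2}{V^2}\ge\frac{(4N)^{-K}K/(4n)}{4K\eta^{2K-2}N^{-K}}=\frac{(2\eta)^{2-2K}}{64n}\ge2 .
\]

Step 3 (the data for (b)): Put $\mu=\eta^2$, $\nu=\frac12+\eta$ and $w=(1-\mu)/(2+2\nu)\ge\frac14$. Start from the three columns $\mu\bm e_k^T$ and the six columns $w(\bm e_k+\nu\bm e_l)^T$, $k\ne l$. To obtain $\G$, split each of the former into $n$ equal columns and each of the latter into $n/\mu$ equal columns. Let $m=3n$, $\bm C=\one\one^T/3$ and $\W=(\bm I+\bm C)/2$. Then $\varepsilon=\mu/n$, $m\varepsilon=3\mu$, and
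\[
\|(\bm u\G)_-\|_1=\mu\|\bm u_-\|_1+wv,\qquad\text{where } v=\sum_{k\ne l}(u_k+\nu u_l)_- .
\]
We claim that $\psi(\bm u)\ge-16\eta\|\bm u_-\|_1-4v$. This is clear for $\bm u\ge0$. If $\bm u$ has at least two negative entries, then $v\ge\|\bm u_-\|_1$, so $\psi(\bm u)\ge-2v$. If only one entry is negative, say $u_1=-y$, then for $l=2,3$
\[
(u_l-2y)_-\le(2-1/\nu)y+(u_1+\nu u_l)_-/\nu\le4\eta y+2(u_1+\nu u_l)_- ,
\]
and the claim follows from (\ref{E:psi}) and $\psi(-y,2y,2y)=0$.

The claim implies $\kappa\le17/\eta$, so $m\varepsilon\kappa^2\le867$. For $\bm u=(-\nu,1,1)$ we have $v=0$ and $\psi(\bm u)<0$, so (\ref{E:kappa}) forces $\kappa\ge1/\eta$. Since $\kappa$ and $\tau$ do not depend on $n$, A3(i) holds for large $n$.

Step 4 (a better solution for (b)): Let $S$ consist of the $3n$ classes obtained from the columns $\mu\bm e_k^T$. Then
\[
\G_S\G_S^T=\frac{\mu}{n}\cdot\frac{2(1-\nu+\nu^2)\bm I+2\nu\one\one^T}{(2+2\nu)^2}\succeq\frac{\mu}{7n}\bm I ,
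\]
and hence $\G\G^T=(1-\mu)^2\G_S\G_S^T+(\mu^2/n)\bm I\preceq(1+7\mu)\G_S\G_S^T$. By (\ref{E:Vupper}),
\[
V\le(1-3\mu)^{-3}(1+7\mu)^{3/2}\vol(\G_S)\le(1+20\eta^2)\vol(\G_S).
\]
Let $r=(1+\nu)/(2-\nu)\ge1+\eta$ and $\bm X=\bm C-r(\bm I-\bm C)$. The rows of $\bm X$ are the permutations of $(-\nu,1,1)/(2-\nu)$, so $\bm X\G_S$ is stochastic. The matrix $\W\bm X^{-1}=\bm C-(\bm I-\bm C)/(2r)$ is stochastic as well. Thus
\[
\W'=[\,(1-\mu)\W\bm X^{-1},\ \bm\Pi\bm E_S^T\,],\qquad \G'=[\,\bm X\G_S;\ \bm E_S\,]
\]
is feasible, and $\vol(\G')=r^2\vol(\G_S)\ge(1+2\eta)\vol(\G_S)>V$.
\end{proof}

Repeating specimens does not affect these examples, so they can also be arranged to have $L\le I$.

\section{Recovery from noisy data}\label{S:noise}

For an observed matrix $\bm P$, the algorithm of \citet{qi-a} addresses a penalized form of MVC-EMA. With $L$ EMs it reads
\begin{equation}\label{E:pen}
\begin{split}
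\min\quad&\tfrac12\|\bm P-\W'\G'\|_F^2-\tfrac\lambda2\det(\G'\G'^T)\\
\text{subject to}\quad&\W'\in\Re^{I\times L}\text{ and }\G'\in\Re^{L\times J}\text{ stochastic}.
\end{split}
\end{equation}
Let $\mathcal O$ be the finite set of optimal solutions of (\ref{E:mvc}) described in Theorem~\ref{T:main}. Distances between pairs of matrices are measured in the Frobenius norm.

\begin{theorem}\label{T:noise}
Under the hypotheses of Theorem~\ref{T:main}, there is a constant $C$, depending only on $\W$, $\G$ and $L$, with the following property. For every $\bm P$ and every $\lambda>0$, each global minimizer of (\ref{E:pen}) is within distance
\[
C\,(\lambda+\delta^2/\lambda),\qquad \delta=\|\bm P-\bm\Pi\|_F,
\]
of $\mathcal O$. If A3 holds and $\lambda+\delta^2/\lambda\le1/C$, then its merged solution has exactly $K$ EMs and is within the same distance of $(\W,\G)$, up to permutation.
\end{theorem}

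\begin{proof}
For a stochastic pair $(\W',\G')$, let $d$ be its distance to $\mathcal O$, and put
\[
r=\|\W'\G'-\bm\Pi\|_F,\qquad \Delta=V-\vol(\G'),\qquad \zeta=\Delta_++r .
\]
All constants, including those in $O(\cdot)$, depend only on $\W$, $\G$ and $L$. We first show that, for some $C_1$ and all stochastic pairs,
\begin{equation}\label{E:growth}
\Delta\ge-C_1r\qquad\text{and}\qquad d\le C_1\zeta .
\end{equation}

Step 1 (volume near $\mathcal O$): Let $(\W',\G')$ lie in a sufficiently small neighborhood of a point of $\mathcal O$, ordered as in (\ref{E:spike}), and write $\G'=[\bm F;\bm H]$. The peak set of $\bm H$ is $S$, and $\W^-\W'=[\bm A_1,\bm A_2]$ is close to $[\bm D_S,\G\bm E_S^T]$. Lemma~\ref{L:gain} applies with
\[
\bm U=\bm A_1^{-1},\qquad \bm T=\bm U\bm A_2,\qquad \bm Y=\bm U\W^-(\W'\G'-\bm\Pi)=O(r).
\]
Here $\bm X$ is close to $\bm I$ and $\theta_l\le2\varepsilon$, so $s\le2\varepsilon b+O(r)$. Put $\alpha_k=1-\sigma_k+\|(\bm x_k)_-\|_1/c\ge0$. By (\ref{E:g3}), $\|\bm x_k\|_2\le\exp(cs-\alpha_k)$.

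The function $\vol$ is Lipschitz on bounded sets, because it is the Euclidean norm of the vector of maximal minors. Moreover, either $m=0$ and $b=0$, or A3 gives $2Kc\varepsilon\le1/12$. Hence (\ref{E:g1}) and Hadamard's inequality yield
\begin{equation}\label{E:local}
1-\Delta/V-O(r)\le|\det\bm X|\,\Phi\le\exp\Big(-\sum_k\alpha_k-\frac b{12}+O(r)\Big).
\end{equation}
This shows $\Delta\ge-O(r)$. Since $\zeta$ is small in the neighborhood, taking logarithms also shows that $b$ and all $\alpha_k$ are $O(\zeta)$. So $s=O(\zeta)$.

Step 2 (distance near $\mathcal O$): By (\ref{E:g2}), $\|\bm x_k\|_1=\bm x_k\one+2\|(\bm x_k)_-\|_1=1+O(\zeta)$. By (\ref{E:local}), $\prod_k\|\bm x_k\|_2\ge1-O(\zeta)$. Each factor is at most $1+O(\zeta)$, so each is at least $1-O(\zeta)$. As $\bm X$ is close to $\bm I$,
\[
\bm X(k,k)=\|\bm x_k\|_\infty\ge\|\bm x_k\|_2^2/\|\bm x_k\|_1\ge1-O(\zeta).
\]
Therefore $\bm X=\bm I+O(\zeta)$. Now (\ref{E:g2}) and $1-\sigma_k=O(\zeta)$ give $\bm F=\G_S+O(\zeta)$, and $b=O(\zeta)$ gives $\bm H=\bm E_S+O(\zeta)$. Finally, $\W'=(\W'\G')\G'^T(\G'\G'^T)^{-1}$ is within $O(\zeta)$ of the abundance matrix in (\ref{E:spike}). So (\ref{E:growth}) holds on an open neighborhood of $\mathcal O$.

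Step 3 (away from $\mathcal O$): The stochastic pairs outside this neighborhood form a compact set. By Theorem~\ref{T:main}, the continuous function $\zeta$ has no zero there, so it has a positive lower bound. Since $d$ and $\Delta$ are bounded, and $r=\zeta$ whenever $\Delta<0$, (\ref{E:growth}) holds there too after enlarging $C_1$.

Step 4 (the minimizer): Let $(\W',\G')$ minimize (\ref{E:pen}), and put $r'=\|\bm P-\W'\G'\|_F$. Comparison with a point of $\mathcal O$ gives
\[
r'^2+\lambda\big(V+\vol(\G')\big)\Delta\le\delta^2 .
\]
Hence $\Delta_+\le\delta^2/(\lambda V)$. Stochastic matrices have volume at most $1$, so (\ref{E:growth}) also gives $r'^2\le\delta^2+2C_1\lambda r$. With $r\le r'+\delta$ we get $r^2\le4\delta^2+4C_1\lambda r$, and thus $r\le2\delta+4C_1\lambda$. Since $2\delta\le\lambda+\delta^2/\lambda$, it follows that $d\le C_1\zeta=O(\lambda+\delta^2/\lambda)$.

Step 5 (merging): Under A3, the selection of rows in Section~\ref{S:fold} is constant near each point of $\mathcal O$, and the merged solution is a smooth function of $(\W',\G')$ there. The last assertion follows from Corollary~\ref{C:merge}(a), after enlarging $C$.
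\end{proof}

With $\lambda$ proportional to $\delta$, the error is $O(\delta)$. This order cannot be improved, since a change of order $\delta$ in $\W$ cannot be told apart from noise of size $\delta$. For $L=K$, the first assertion needs only A1 and A2. The bounds of \citet{barbarino} concern a different estimator and have explicit constants, whereas our $C$ comes partly from compactness.

\section{Conclusion}\label{S:conclusion}

We have extended the uniqueness theorem of MVC-EMA from the correct number of EMs to an upper bound on that number, and from exact to noisy data. When the size classes are fine enough, surplus EMs appear as spikes, and merging them returns the true factorization. We have determined the required fineness apart from two numerical constants, and after subdividing classes no assumption beyond those of \citet{qi-a} is needed.

Two issues remain open. First, A3 is a worst case condition with constants that we have not optimized. It does not hold for a typical grid of about 100 classes without subdivision, and better bounds for particular families of EMs would be useful. Second, our theorems describe global optima. We do not show that an alternating algorithm reaches them.

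\end{document}
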